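# THE OPTIMAL VARYING THRESHOLD FOR ONLINE LUM CLASSIFICATION AND CLASS PROBABILITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what a polynomially varying threshold can gain in the online kernel algorithm for Large-margin Unified Machines (LUMs). We study the last iterate, with tail parameter 1, polynomial step sizes and regularization, and marginals converging at rate $t^{-b}$, $b\ge 1/2$. Suppose the approximation errors of the softest LUM loss and of the hinge loss have exponents $\beta_0,\beta_1\in(0,1)$, and put $r_i=\beta_i/(1+\beta_i)$. With threshold $c_t\asymp t^{r_1-r_0}$, one run is minimax optimal, up to a logarithm, for both classification and class probability estimation. The worst case is taken over kernels and distributions. When $r_1>r_0/2$, we find the exact worst-case exponents of both errors for every threshold $c_t=c_1t^{-\theta}$ and for $c_t\equiv0$. In that range, every choice other than $\theta=r_0-r_1$ loses a power of the sample size in one of the two tasks.

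**Keywords:** LUM loss with varying threshold; online classification; class probability estimation; lower bounds; non-identical sampling

**2010 MR Subject Classification:** 62H30; 68Q32

## 1 Introduction

A soft classifier estimates class probabilities, while a hard classifier aims only at the Bayes rule. Liu, Zhang and Wu [2] joined the two by the LUM losses, indexed by a threshold parameter $c\in[0,\infty]$. As in [1], we set their tail parameter to 1.

**Definition 1.1** For $\tau=c/(1+c)\in[0,1]$ and $\mu=1-\tau$, let
$$V_\tau(u)=\begin{cases}1-u,&u\le\tau,\\ \mu^2/(u-\tau+\mu),&u>\tau.\end{cases}$$
Thus $V_0$ is the softest loss and $V_1$ is the hinge loss.

Wang [1] analysed the online algorithm with thresholds $c_t=c_1t^{-\theta}$, building on [3, 4], and reported a simulation in which it beats $c=0$. His theorem does not explain this, since the threshold enters the bound only as an additional error. We ask whether a varying threshold can do anything that a fixed one cannot.

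Fixed losses are better understood. For $c>0$, Benabid, Fan and Xiang [5] proved a linear comparison theorem with constant $1/\tau$. Cao, Bao, Feng and An [6] used infimal convolution to build smooth losses with both a linear comparison theorem and a consistent probability estimator. Mohri and Zhong [7] studied losses with a linear core, whose comparison constant blows up as the core shrinks. For a fixed Lipschitz loss with approximation exponent $\beta$, Lin and Zhou [8] obtained the online rate $T^{-\beta/(1+\beta)}\log T$. So the two optimal rates below can be reached by two separate runs, one with $V_0$ and one with $V_1$.

Our first contribution is that one run reaches both rates when its threshold varies at the right speed. The second, and main, contribution is a set of matching lower bounds for all other polynomial speeds, valid whenever the hinge assumption improves the minimax classification rate. To our knowledge, this is the first proof that a vanishing LUM threshold can achieve what no fixed threshold achieves.

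Section 2 gives the setting and the theorems. Section 3 develops the tools, and Section 4 proves the theorems. Section 5 gives an illustration and Section 6 concludes. One lemma is proved in the Appendix.

## 2 Backgrounds and Main Results

Let $(X,d)$ be a separable metric space and $Y=\{-1,1\}$. Let $\rho$ be a distribution on $X\times Y$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. Fix $0<s\le1$, $b\ge1/2$ and $\beta_0,\beta_1\in(0,1)$, and write
$$r_i=\frac{\beta_i}{1+\beta_i}\in\Big(0,\frac12\Big),\qquad\theta^*=r_0-r_1.$$

### 2.1 The Sampling Distributions and the Kernel

The samples $(x_t,y_t)$ are independent. The input $x_t$ has law $\rho_X^{(t)}$, and the conditional law of the label is that of $\rho$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. As in [1, 4], we assume that for some $B\ge1$ and all $x,x',t$,
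$$\begin{gathered}K(x,x)\le B,\qquad \|K_x-K_{x'}\|_K\le B\,d(x,x')^s,\\ |f_\rho(x)-f_\rho(x')|\le B\,d(x,x')^s,\qquad\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le Bt^{-b}.\end{gathered}\tag{2.1}$$
The norm of $C^s(X)$ is the supremum norm plus the Hölder seminorm.

### 2.2 Some Conventions

Put $\varepsilon_\tau(f)=\int V_\tau(yf(x))\,d\rho$. Let $\varepsilon_\tau^*$ be its infimum over measurable functions, and let $\mathcal E_\tau=\varepsilon_\tau-\varepsilon_\tau^*$. We impose an approximation condition at each end of the LUM family:
$$\mathcal D_i(\lambda):=\inf_{g\in\mathcal H_K}\Big\{\mathcal E_i(g)+\frac\lambda2\|g\|_K^2\Big\}\le B\lambda^{\beta_i},\qquad\lambda>0,\quad i=0,1.\tag{2.2}$$
For $i=0$ this is the condition of [1]. For $i=1$ it is the usual condition for support vector machines. Since $\mathcal D_i\le1$, only $\lambda\le1$ matters.

**Definition 2.2** $\mathcal P(B)$ is the class of problems $(X,K,\rho,\{\rho_X^{(t)}\})$ satisfying (2.1) and (2.2).

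For $\tau<1$, define the soft and hard parts of $u\in\mathbb R$ by
$$S_\tau u=\operatorname{sgn}(u)\frac{(|u|-\tau)_+}{\mu},\qquad H_\tau u=\max\{-1,\min\{1,u/\tau\}\},$$
with $H_0=\operatorname{sgn}$ and $\operatorname{sgn}(0)=1$. Then $u=\mu S_\tau u+\tau H_\tau u$. Let
$$\phi(v)=\operatorname{sgn}(v)\frac{(1+|v|)^2-1}{(1+|v|)^2+1}.$$
This function is odd, $\phi'$ is continuous with $0<\phi'\le1$, and $\phi(1)=3/5$. The LUM estimate [2] of $\mathbb P(y=1\mid x)$ is $(1+\phi(S_\tau f(x)))/2$.

**Definition 2.3** The excess misclassification error and the probability estimation error are
$$\mathcal M(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}}|f_\rho|\,d\rho_X,\qquad\mathcal Q_\tau(f)=\|\phi(S_\tau f)-f_\rho\|^2_{L^2(\rho_X)}.$$

### 2.3 Online Learning Algorithm

**Definition 2.4** A *schedule* is a choice
$$\eta_t=\eta_1t^{-\alpha},\qquad\lambda_t=\lambda_1t^{-\gamma},\qquad c_t=c_1t^{-\theta},$$
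where $\eta_1,\lambda_1,c_1>0$, $\eta_1\lambda_1\le1$, $0<\alpha<1$, $\gamma>0$ and $\theta\in\mathbb R\cup\{\infty\}$. The value $\theta=\infty$ means $c_t\equiv0$. With $\tau_t=c_t/(1+c_t)$, the algorithm of [1] is $f_1=0$ and
$$f_{t+1}=f_t-\eta_t\big\{y_tV'_{\tau_t}(y_tf_t(x_t))K_{x_t}+\lambda_tf_t\big\}.\tag{2.3}$$

Write $\mu_t=1-\tau_t$, $\theta_\pm=\max\{\pm\theta,0\}$ and $\bar\gamma=\min\{\gamma,1-\alpha\}$. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, may depend on the schedule, the exponents and $B$. They never depend on time or on the parameters of an example.

We have $\mu_t\asymp t^{-\theta_-}$ and, for finite $\theta$, $\tau_t\asymp t^{-\theta_+}$. Let $\nu=|\theta|$, with $\nu=0$ if $\theta=\infty$. Both $\log\tau$ and $\log\mu$ are 1-Lipschitz functions of $\log c$, so
$$(j/t)^\nu\tau_j\le\tau_t\le(t/j)^\nu\tau_j,\qquad(j/t)^\nu\mu_j\le\mu_t\le(t/j)^\nu\mu_j\qquad(j\le t).\tag{2.4}$$

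### 2.4 The Main Results

**Theorem 2.5** Take $\theta=\theta^*$, $\alpha=\max\{r_0,r_1\}$ and $\gamma=1-\alpha$. Uniformly over $\mathcal P(B)$ and $T\ge2$,
$$\mathbb E\mathcal Q_{\tau_T}(f_T)\lesssim T^{-r_0}\log T,\qquad\mathbb E\mathcal M(f_T)\lesssim T^{-\max\{r_1,r_0/2\}}\log T.$$

**Theorem 2.6** Let $B$ exceed a suitable absolute constant. Every estimator $\hat f$ based on $T$ samples satisfies
$$\sup_{\mathcal P(B)}\mathbb E\|\hat f-f_\rho\|_{L^2(\rho_X)}^2\gtrsim T^{-r_0},\qquad\sup_{\mathcal P(B)}\mathbb E\mathcal M(\hat f)\gtrsim T^{-\max\{r_1,r_0/2\}}.$$

Say that a schedule *attains* $\omega$ for $\mathcal M$ if $\sup_{\mathcal P(B)}\mathbb E\mathcal M(f_T)=O(T^{-\omega})$ for every $B$. Let $\omega_{\mathcal M}(\theta)$ be the supremum of the values attained by schedules with threshold exponent $\theta$. Define $\omega_{\mathcal Q}(\theta)$ in the same way from $\mathcal Q_{\tau_T}(f_T)$.

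**Theorem 2.7** Suppose $r_1>r_0/2$. For every $\theta\in\mathbb R\cup\{\infty\}$,
$$\omega_{\mathcal Q}(\theta)=\max\{0,\min\{r_0,\ r_1+\theta\}\},\qquad\omega_{\mathcal M}(\theta)=\min\{r_1,\max\{r_0-\theta,\ r_0/2\}\}.$$
For each $\theta$, one schedule gives both rates up to a factor $\log T$. In particular, both exponents are minimax if and only if $\theta=\theta^*$.

When $r_0/2<r_1<r_0$, the threshold must therefore vanish, at exactly the speed $t^{-\theta^*}$. A fixed $c>0$ loses the exponent $r_0-r_1$ in probability estimation, and $c=0$ loses $r_1-r_0/2$ in classification. When $r_1\le r_0/2$, Section 4.1 shows that $c=0$ already gives both minimax exponents. All our lower bounds use identically distributed samples.

For comparison, the classification exponent $\omega^*$ of [1, Theorem 2.13] satisfies
$$\omega^*\le\min\Big\{\frac{\gamma\beta_0}2,\ \frac{\alpha-\gamma}4,\ \frac12-\frac{\gamma(3-\beta_0)}4-\frac\alpha2\Big\}\le\frac{r_0}5.$$
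It is positive only if $\theta>\gamma$, whereas Theorem 2.5 has $\theta^*<1/2<\gamma$.

## 3 Key Analysis and Conclusions

The first lemma says that every LUM loss is an infimal convolution of rescaled copies of the two extreme losses. This is the structure that [6] uses to design losses.

**Lemma 3.8** The map $(f,\tau)\mapsto\mathcal E_\tau(f)$ is jointly convex. For $\tau<1$,
$$\mathcal E_\tau(f)=\mu\,\mathcal E_0(S_\tau f)+\tau\,\mathcal E_1(H_\tau f).\tag{3.1}$$

**Proof** Checking the cases $u\le\tau$ and $u>\tau$ gives
$$V_\tau(u)=\max_{0\le v\le1}\{2(1-\tau)v-(1-2\tau+u)v^2\},$$
and, for $\tau<1$,
$$V_\tau(u)=\mu V_0(S_\tau u)+\tau V_1(H_\tau u).$$
By the first formula, $\varepsilon_\tau(f)$ is jointly convex, so $\varepsilon^*_\tau\le\mu\varepsilon_0^*+\tau\varepsilon_1^*$. By the second, $\varepsilon_\tau(f)=\mu\varepsilon_0(S_\tau f)+\tau\varepsilon_1(H_\tau f)$, which gives the reverse inequality. Hence $\varepsilon_\tau^*$ is affine in $\tau$, and both claims follow. ∎

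Let $L_\tau(u,m)=\frac{1+m}2V_\tau(u)+\frac{1-m}2V_\tau(-u)$ be the conditional risk. It is 1-Lipschitz in $u$. Since $V_\tau'(u)=V_0'(S_\tau u)$,
$$\partial_uL_\tau(u,m)=\chi(S_\tau u)\big(\phi(S_\tau u)-m\big),\qquad\chi(v)=\frac{1+(1+|v|)^{-2}}2\in\Big(\frac12,1\Big].\tag{3.2}$$
Write $m=\phi(v^*)$, allowing $v^*=\pm\infty$. Integrating (3.2) and using $\phi'\le1$ gives
$$\tfrac14(\phi(v)-m)^2\le L_0(v,m)-\inf L_0(\cdot,m)\le\min\{|v-v^*|,|v-v^*|^2\}.\tag{3.3}$$
For the hinge loss,
$$L_1(v,m)-\inf L_1(\cdot,m)=|m|-mv\qquad(|v|\le1).\tag{3.4}$$

**Lemma 3.9** For $\tau<1$,
$$\mu\mathcal Q_\tau(f)\le4\mathcal E_\tau(f),\qquad\tau\mathcal M(f)\le\mathcal E_\tau(f),\qquad\mathcal M(f)^2\le\mathcal Q_\tau(f).$$

**Proof** The first inequality follows from (3.1) and (3.3). The second, which is due to [5], follows from (3.1) and (3.4). For the third, note that $|f_\rho|\le|\phi(S_\tau f)-f_\rho|$ wherever the signs of $f$ and $f_\rho$ differ. ∎

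Let $\mathbb E_t$ denote expectation given the samples before time $t$. The next estimate is of the type used in [4].

**Lemma 3.10** Assume (2.1). If $u\in\mathcal H_K$ depends only on the samples before time $t$, then
$$\begin{aligned}\mathbb E_t\|f_{t+1}-u\|_K^2\le{}&(1-\eta_t\lambda_t)\|f_t-u\|_K^2+2\eta_t\{\mathcal E_{\tau_t}(u)-\mathcal E_{\tau_t}(f_t)\}\\&+\eta_t\lambda_t\|u\|_K^2+C\eta_tt^{-b}(\|u\|_K+\|f_t\|_K)+C\eta_t^2.\end{aligned}$$

**Proof** Induction gives $\lambda_t\|f_t\|_K\le\sqrt B$. So the term $G_t$ in braces in (2.3) has norm at most $2\sqrt B$. By convexity,
$$\langle G_t,u-f_t\rangle_K\le V_{\tau_t}(y_tu(x_t))-V_{\tau_t}(y_tf_t(x_t))+\frac{\lambda_t}2\big(\|u\|_K^2-\|f_t-u\|_K^2\big).$$
We have $L_\tau(0,m)=1$ and $|\partial_mL_\tau(v,m)|\le|v|$. Thus (2.1) gives $\|L_\tau(g,f_\rho)-1\|_{C^s(X)}\le C\|g\|_K$ for $g\in\mathcal H_K$, uniformly in $\tau$. Replacing $\rho_X^{(t)}$ by $\rho_X$ therefore changes the risk of $g$ by at most $Ct^{-b}\|g\|_K$. Now expand $\|f_t-\eta_tG_t-u\|_K^2$ and apply $\mathbb E_t$. ∎

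The next theorem is used for both the upper and the lower bounds. Its second step adapts the last-iterate argument of Shamir and Zhang [9], which compares the iterates with an earlier iterate. Since our loss changes with time, we first move the earlier iterate to the current threshold by joint convexity.

**Theorem 3.11** Assume (2.1), $0<\omega<\bar\gamma$, $\omega\le\alpha$ and $T\ge2$. Suppose that
$$\mu_t\mathcal D_0(\mu_tt^{-\bar\gamma})+\tau_t\mathcal D_1(\tau_tt^{-\bar\gamma})\le B't^{-\omega}\qquad(1\le t\le T),\tag{3.5}$$
where the second term is omitted if $\theta=\infty$. Then
$$\mathbb E\|f_T\|_K^2\le CT^{\bar\gamma-\omega},\qquad\mathbb E\mathcal E_{\tau_T}(f_T)\le CT^{-\omega}\log T.$$
Here $C$ depends only on the schedule, $\omega$, $B'$ and the constant in (2.1).

**Proof** *Step 1: the norm.* Fix $2\le n\le T$, put $R=n^{(\bar\gamma-\omega)/2}$, and consider times in $[\lceil n/2\rceil,n]$. By (3.5) at time $n$, there are $g_0,g_1\in\mathcal H_K$ with
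$$\mu_n\mathcal E_0(g_0)+\tau_n\mathcal E_1(g_1)\lesssim n^{-\omega},\qquad\mu_n\|g_0\|_K+\tau_n\|g_1\|_K\lesssim R.$$
Let $\bar g_t=\mu_tg_0+\tau_tg_1$. Lemma 3.8 and (2.4) give
$$\mathcal E_{\tau_t}(\bar g_t)\le\mu_t\mathcal E_0(g_0)+\tau_t\mathcal E_1(g_1)\lesssim n^{-\omega},\quad\|\bar g_t\|_K\lesssim R,\quad\|\bar g_{t+1}-\bar g_t\|_K\lesssim\frac Rn.\tag{3.6}$$
Since $\omega\le\alpha$ and $\bar\gamma+\omega\le1\le2b$, we also have
$$\eta_t+\lambda_tR^2+t^{-b}R+\frac{R^2}{n\eta_t}\lesssim n^{-\omega},\qquad\eta_tn^{-\omega}\lesssim\Big(\eta_t\lambda_t+\frac1n\Big)R^2.\tag{3.7}$$

Let $d_t=(\mathbb E\|f_t-\bar g_t\|_K^2)^{1/2}$. Lemma 3.10 and the triangle inequality yield
$$d_{t+1}\le\Big[(1-\eta_t\lambda_t)d_t^2+C\Big(\eta_t\lambda_t+\frac1n\Big)(R^2+Rd_t)\Big]^{1/2}+\frac{CR}n.$$
Choose $C_1\ge1$ with $C(1+C_1)\le C_1^2$, and put $\tilde d_t=\max\{d_t,C_1R\}$. The bracket is at most $\tilde d_t^2+2CR\tilde d_t/n$, so $\tilde d_{t+1}\le\tilde d_t+2CR/n$. Summing shows that $N_t=(\mathbb E\|f_t\|_K^2)^{1/2}$ satisfies
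$$N_n\le N_{\lceil n/2\rceil}+Cn^{(\bar\gamma-\omega)/2}.$$
As $N_1=0$, $\lceil n/2\rceil\le2n/3$ and $\bar\gamma>\omega$, iteration gives $N_n^2\lesssim n^{\bar\gamma-\omega}$ for all $n\le T$.

*Step 2: the last iterate.* Take $n=T$, $j_0=\lceil T/2\rceil$ and $e_t=\mathbb E\mathcal E_{\tau_t}(f_t)$. For $j_0\le j\le t\le T$, define
$$u_t=\bar g_t+\vartheta_t(f_j-\bar g_j),\qquad\vartheta_t=(j/t)^\nu.$$
By (2.4), the following is a convex combination:
$$(u_t,\tau_t)=\vartheta_t(f_j,\tau_j)+(\mu_t-\vartheta_t\mu_j)(g_0,0)+(\tau_t-\vartheta_t\tau_j)(g_1,1).$$
So Lemma 3.8 and (3.6) give $\mathbb E\mathcal E_{\tau_t}(u_t)\le e_j+CT^{-\omega}$. By Step 1, $\mathbb E\|u_t\|_K^2\lesssim R^2$ and $\mathbb E\|u_{t+1}-u_t\|_K^2\lesssim R^2/T^2$.

Let $\Delta_t=\mathbb E\|f_t-u_t\|_K^2/(2\eta_t)$ for $t\le T$, and let $\Delta_{T+1}=0$. Since $\eta_{t+1}^{-1}-\eta_t^{-1}\lesssim1/(T\eta_T)$,
$$\Delta_{t+1}\le\frac{\mathbb E\|f_{t+1}-u_t\|_K^2}{2\eta_t}+\frac{CR^2}{T\eta_T}.$$
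Together with Lemma 3.10 and (3.7), this gives
$$e_t\le\mathbb E\mathcal E_{\tau_t}(u_t)+\Delta_t-\Delta_{t+1}+CT^{-\omega}.\tag{3.8}$$

Let $\bar e_j$ be the average of $e_j,\dots,e_T$. Since $\Delta_j=0$, summing (3.8) gives $\bar e_j\le e_j+CT^{-\omega}$. Hence
$$(T-j)(\bar e_{j+1}-\bar e_j)=\bar e_j-e_j\le CT^{-\omega}\qquad(j<T),$$
and so $e_T=\bar e_T\le\bar e_{j_0}+CT^{-\omega}\log T$. Finally, (3.8) holds by the same proof with $u_t=\bar g_t$. Summing that version gives $\bar e_{j_0}\lesssim T^{-\omega}+R^2/(T\eta_T)\lesssim T^{-\omega}$. ∎

Large step sizes are ruled out by the following lemma, proved in the Appendix.

**Lemma 3.12** (i) No schedule attains more than $\max\{0,\alpha-\theta_-\}$ for $\mathcal Q$.

(ii) No schedule with $\alpha<1/2$ attains more than $\max\{\alpha-\theta_+,\alpha/2\}$ for $\mathcal M$.

## 4 The Proofs of the Main Results

### 4.1 The Upper Bounds

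Given $\theta$, take
$$\omega=\alpha=\min\{r_0+\theta_-,\ r_1+\theta_+\}<\tfrac12,\qquad\gamma=1-\alpha.$$
By (2.2), the first term in (3.5) is $O(t^{-(1+\beta_0)\theta_--\beta_0(1-\alpha)})$. This is $O(t^{-\alpha})$ because $\alpha\le r_0+\theta_-$. The second term is treated in the same way. Theorem 3.11 and Lemma 3.9 now give
$$\mathbb E\mathcal Q_{\tau_T}(f_T)\lesssim T^{-\min\{r_0,r_1+\theta\}}\log T,\qquad\mathbb E\mathcal M(f_T)\le\big(\mathbb E\mathcal Q_{\tau_T}(f_T)\big)^{1/2},$$
and, for finite $\theta$,
$$\mathbb E\mathcal M(f_T)\lesssim T^{-\min\{r_1,r_0-\theta\}}\log T.$$
Taking $\theta=\theta^*$ proves Theorem 2.5. Since also $\mathcal Q_\tau\le4$, the rates in Theorem 2.7 are achieved.

From now on, $X$ is a finite set with the discrete metric and $\rho_X^{(t)}=\rho_X$. Our kernels are uniformly bounded, so (2.1) holds with an absolute constant. We repeatedly use (3.3), (3.4) and the inequality $\min\{x,y\}\le x^{1-\beta}y^\beta$.

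### 4.2 The Proof of Theorem 2.6

Let $T^{-1/2}\le h\le T^{-r_0/2}$ and $N=\lceil Th^2\rceil$. Take $\rho_X$ uniform on $\{1,\dots,N\}$ and $K(i,j)=1+\delta_{ij}$. Then $\|1\|_K\le1$ and $\|g\|_K^2\le\sum_ig(i)^2$. Let $f_\rho(i)=\phi(h\xi_i)$ with $|\xi_i|\le1$. The functions $0$ and $h\xi$ give
$$\mathcal D_0(\lambda)\le\min\{h^2,\lambda Nh^2\}\le h^2(N\lambda)^{\beta_0}\le2\lambda^{\beta_0}.$$

We let $\xi$ range over a binary cube. Changing one coordinate changes the law of the sample by Kullback–Leibler divergence at most $CTh^2/N\le C$. By Assouad's lemma [10, Theorem 2.12], every estimator of $\xi$ then has worst-case expected Hamming error at least $Ne^{-C}/4$.

For the first claim, take $\xi\in\{0,1\}^N$ and $h=T^{-r_0/2}$. The constant function 1 gives $\mathcal D_1(\lambda)\le\lambda$. Round each $\hat f(i)$ to the nearer of $0$ and $\phi(h)$. Each wrong coordinate contributes $\gtrsim h^2/N$ to the squared error, which proves the claim.

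For the second, take $\xi\in\{-1,1\}^N$ and $h=T^{-\max\{r_1,r_0/2\}}$. The functions $0$ and $\xi$ give $\mathcal D_1(\lambda)\le\min\{h,\lambda N\}\le2\lambda^{\beta_1}$. Each wrong sign contributes $\gtrsim h/N$ to $\mathcal M$. ∎

It remains to prove the bound on $\omega_{\mathcal Q}$ for $\theta<\theta^*$ and the bound on $\omega_{\mathcal M}$ for $\theta>\theta^*$, assuming $r_1>r_0/2$. Fix a schedule and a large $T$, and write $\tau=\tau_T$, $\mu=\mu_T$.

In each example, $K(x,x')=\Phi(x)\cdot\Phi(x')$, and the vectors $\Phi(x)$ span the ambient space. So $f=w\cdot\Phi$ and $\|f\|_K=|w|$. The last feature has a scale $\sigma\in(0,1]$. We first bound $\mathbb E\|f_T\|_K^2$ *uniformly in $\sigma$*, and only then choose $\sigma$. That feature will be strong enough for (2.2), but too weak for the algorithm to use by time $T$.

### 4.3 Thresholds That Are Too Large

Let $\theta<\theta^*$. We show that $\omega_{\mathcal Q}(\theta)\le\max\{0,r_1+\theta\}$. Put $\alpha_0=r_1+\theta_+$, and note that $\alpha_0<1/2$ and $\theta_+<r_1$. If $\alpha\le\alpha_0$, Lemma 3.12(i) gives the claim. So assume $\alpha>\alpha_0$.

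Let $q=\min\{1/2,\ T^{-r_1}/(\tau\mu)\}$ and consider the following problem.

| $x$ | mass | $\Phi(x)$ | $f_\rho(x)$ |
|---|---|---|---|
| 0 | $1-2q$ | $(0,0)$ | $0$ |
| 1 | $q$ | $(1,0)$ | $\phi(\tau/8)$ |
| 2 | $q$ | $(1+\mu,\sigma)$ | $\phi((1+\mu)\tau/8)$ |

The vector $w=(\tau/8,0)$ gives $\mathcal D_0(\lambda)\le\lambda$. The vector $w=(1/(1+\mu),0)$ gives
$$\mathcal D_1(\lambda)\le q\tau\mu+\lambda\le T^{-r_1}+\lambda.$$
So (3.5) holds, uniformly in $\sigma$, for every $0<\omega<\min\{\bar\gamma,\alpha_0\}$. Since $\bar\gamma<1-\alpha_0$ and $\alpha_0<1/2$, we can choose such an $\omega$ with $\bar\gamma-\omega\le1-2\alpha_0$. By Theorem 3.11 and Markov's inequality, there is $R\ge1$, independent of $\sigma$, with
$$R^2\asymp T^{1-2\alpha_0},\qquad\mathbb P(\|f_T\|_K\le R)\ge3/4.$$

Set $\sigma=\tau\mu/(2R)$. The vector $w=(1,-\mu/\sigma)$ has zero hinge excess, and $|w|^2=1+4R^2/\tau^2\lesssim T^{1-2r_1}$. Since $r_1(1-\beta_1)=\beta_1(1-2r_1)$, for $\lambda\le1$ we get
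$$\mathcal D_1(\lambda)\lesssim\lambda+\min\{T^{-r_1},\lambda T^{1-2r_1}\}\lesssim\lambda^{\beta_1}.$$
Hence the problem lies in $\mathcal P(B)$ with $B$ independent of $T$.

Suppose $\|f_T\|_K\le R$. If $f_T(1)\le\tau$, then $\phi(S_\tau f_T(1))\le0$, while the target is $\phi(\tau/8)$. Otherwise
$$f_T(2)\ge(1+\mu)\tau-\sigma R=\tau+\tau\mu/2.$$
Then $\phi(S_\tau f_T(2))\ge\phi(\tau/2)$, while the target is at most $\phi(\tau/4)$. In both cases $\mathcal Q_\tau(f_T)\gtrsim q\tau^2$. Using $\theta_+<r_1$, we conclude that
$$\mathbb E\mathcal Q_\tau(f_T)\gtrsim\min\{\tau^2,c_TT^{-r_1}\}\asymp T^{-\max\{0,r_1+\theta\}}.$$

### 4.4 Thresholds That Are Too Small

Let $\theta^*<\theta\le\infty$ and $\zeta=\max\{r_0-\theta,r_0/2\}$. We show that $\omega_{\mathcal M}(\theta)\le\zeta$. Now put $\alpha_0=r_0+\theta_-<1/2$, and note that $\alpha_0=\zeta$ if $\theta<0$. If $\alpha\le\alpha_0$, Lemma 3.12(ii) gives the claim.

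So assume $\alpha>\alpha_0$, and put
$$\omega=\theta_-+\beta_0(\bar\gamma+\theta_-).$$
Since $\bar\gamma+\theta_-<1-r_0$ and $\beta_0(1-r_0)=r_0$, we have $\omega<\alpha_0<\alpha$.

**(1) The case $\omega<\bar\gamma$.** This includes every $\theta\ge0$. Let $\epsilon=T^{-\beta_0(\bar\gamma+\theta_-)}$. Then
$$\mu\epsilon\asymp T^{-\omega},\qquad\epsilon^{1-\beta_0}\big(T^{\bar\gamma-\omega}\mu^{-2}\big)^{\beta_0}\asymp1.\tag{4.1}$$
Put
$$h=\max\{\tau,2\sqrt\epsilon\log T\},\qquad q=\frac{\epsilon\log^2T}{h^2},\qquad p=\frac{\mu\epsilon}{h^2}.$$
For large $T$ we have $h\le1$ and $p\le q\le1/4$. Consider the following problem, whose Bayes rule is constant.

| $x$ | mass | $\Phi(x)$ | $f_\rho(x)$ |
|---|---|---|---|
| 1 | $1-p-q$ | $(1,0,0)$ | $\phi(h)$ |
| 2 | $q$ | $(1,\mu,0)$ | $\phi(7h)$ |
| 3 | $p$ | $(1,-1,\sigma)$ | $\phi(h)$ |

We show that fitting the probabilities at the first two points forces the wrong sign at the third.

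The vector $(1,0,0)$ gives $\mathcal D_1(\lambda)\le\lambda$. The vector $(h,0,0)$ has $\mathcal E_0\lesssim qh^2=\epsilon\log^2T$. Since $\max\{\mu,h\}\ge1/2$, the vector $(h,6h/\mu,0)$ has
$$\mathcal E_0\lesssim p\min\{h/\mu,h^2/\mu^2\}\lesssim ph^2/\mu=\epsilon.$$
For $\lambda\le1$, these two vectors give
$$\mathcal D_0(\lambda)\lesssim\epsilon+\lambda+(\epsilon\log^2T)^{1-\beta_0}(\lambda\mu^{-2})^{\beta_0}\lesssim\epsilon+\lambda^{\beta_0}.\tag{4.2}$$
The last step uses (4.1) and $\bar\gamma>\omega$. Thus (3.5) holds uniformly in $\sigma$. By Theorem 3.11 and Lemma 3.9, there is $R\ge1$, independent of $\sigma$, with
$$R^2\asymp T^{\bar\gamma-\omega},\qquad\mathbb P(\|f_T\|_K\le R)\ge3/4,\qquad\mathbb E\mathcal Q_\tau(f_T)\lesssim\epsilon\log T.$$

Set $\sigma=h/(2R)$. The vector $(h,6h/\mu,12R/\mu)$ has $\mathcal E_0=0$. With (4.1) and (4.2), this gives
$$\mathcal D_0(\lambda)\lesssim\lambda^{\beta_0}+\min\{\epsilon,\lambda R^2\mu^{-2}\}\lesssim\lambda^{\beta_0}.$$
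So the problem lies in $\mathcal P(B)$ with $B$ independent of $T$.

If $S_\tau f_T(1)>2h$ or $S_\tau f_T(2)<6h$, then $\mathcal Q_\tau(f_T)\gtrsim qh^2=\epsilon\log^2T$. This event has probability $O(1/\log T)$. Hence, with probability at least $1/2$, the function $f_T=w\cdot\Phi$ satisfies
$$w_1\le\tau+2\mu h\le3h,\qquad w_1+\mu w_2\ge\tau+6\mu h,\qquad|w_3|\le R.$$
Then $w_2\ge4h$, and $f_T(3)=w_1-w_2+\sigma w_3\le-h/2$. Therefore
$$\mathbb E\mathcal M(f_T)\gtrsim ph\asymp T^{-\omega}/h.$$
If $\theta\ge0$, this is $\gtrsim T^{-\max\{\omega-\theta,\omega/2\}}/\log T$, and $\omega<r_0$. If $\theta<0$, it is at least $T^{-\omega}$, and $\omega<\zeta$. In both cases $\mathbb E\mathcal M(f_T)\gtrsim T^{-\zeta}$.

**(2) The case $\omega\ge\bar\gamma$.** Here $\theta<0$, so $\tau\to1$ and $\bar\gamma<\zeta<\alpha$. Put $\beta=\max\{\beta_0,\beta_1\}$ and $p=T^{-\beta\bar\gamma}$. Take two points of masses $1-p$ and $p$, with
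$$\Phi(1)=(1,0),\qquad\Phi(2)=(-1,\sigma),\qquad f_\rho\equiv\phi(1).$$
The vector $(1,0)$ gives $\mathcal D_i(\lambda)\le2p+\lambda$ for $i=0,1$. So Theorem 3.11 applies with exponent $\beta\bar\gamma$, uniformly in $\sigma$. It gives $\mathbb E\mathcal E_\tau(f_T)\to0$, and $\mathbb P(\|f_T\|_K\le R)\ge3/4$ for some $R\ge1$ with $R^2\asymp T^{(1-\beta)\bar\gamma}$.

Set $\sigma=1/(4R)$. The vector $(1,8R)$ represents the constant 1, which minimizes both risks. Hence
$$\mathcal D_i(\lambda)\lesssim\lambda+\min\{p,\lambda R^2\}\lesssim\lambda^\beta\le\lambda^{\beta_i}\qquad(\lambda\le1).$$

By (3.1) and (3.4), $f_T(1)\le\tau/2$ implies $\mathcal E_\tau(f_T)\gtrsim1$. So, with probability at least $1/2$, we have $f_T(1)>1/4$ and $\|f_T\|_K\le R$. Then $f_T(2)\le-f_T(1)+\sigma R<0$. Thus $\mathbb E\mathcal M(f_T)\gtrsim p\ge T^{-\zeta}$.

This completes the proof of Theorem 2.7. ∎

## 5 An Illustration

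The range $r_0/2<r_1<r_0$ arises under ordinary smoothness assumptions. Let $\rho_X$ be uniform on $[-1,1]$ and let $\mathcal H_K$ be the Sobolev space $H^2$. Suppose $f_\rho$ is Lipschitz, has the sign of $x$, and satisfies $|f_\rho|\le1/2$.

Mollifying $\phi^{-1}(f_\rho)$ at scale $h$ gives $\mathcal D_0(\lambda)\lesssim h^2+\lambda h^{-2}$. A smooth step of width $h$ gives $\mathcal D_1(\lambda)\lesssim h^2+\lambda h^{-3}$. So (2.2) holds with $\beta_0=1/2$ and $\beta_1=2/5$. The worst-case exponents over the whole class with these parameters are as follows.

| Threshold | Classification | Probability estimation |
|---|---|---|
| $c=0$ | $1/6$ | $1/3$ |
| fixed $c\in(0,\infty)$ | $2/7$ | $2/7$ |
| $c_t=c_1t^{-1/21}$ | $2/7$ | $1/3$ |
| minimax over all methods | $2/7$ | $1/3$ |

The classification exponent guaranteed by [1] for this class is at most $1/15$.

## 6 Conclusions

The threshold weights a soft and a hard learning problem inside one loss. The exponent $\theta^*=r_0-r_1$ balances the two and makes one run minimax optimal for both, up to a logarithm. When $r_1>r_0/2$, no other exponent does so, and Theorem 2.7 gives the exact loss.

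That theorem concerns the last iterate of (2.3), the standard LUM probability estimate, and polynomial schedules that do not depend on the horizon. Its examples may depend on $T$ and on the schedule. We have not treated averaged iterates, drift with $b<1/2$, or adaptation to unknown $\beta_0,\beta_1$.

## Appendix

**Proof of Lemma 3.12** Let $X$ be one point, $K=1$ and $f_\rho=m\in(0,3/5]$. Then $\mathcal D_i(\lambda)\le\lambda$, so the problem lies in $\mathcal P(1)$. The algorithm becomes
$$f_{t+1}=(1-\eta_t\lambda_t)f_t-\eta_t\psi_t+\eta_t\xi_t,\qquad\psi_t=\partial_uL_{\tau_t}(f_t,m),$$
where $\mathbb E_t\xi_t=0$ and $|\xi_t|\le2$. The two possible values of $yV'_{\tau_t}(yf_t)$ differ by at least 1, so $\mathbb E_t\xi_t^2\ge4/25$. Write $\eta=\eta_T$.

(i) Take $m=\phi(1)$. Suppose that $\mathbb E\mathcal Q_{\tau_t}(f_t)=O(t^{-\omega})$ with $\omega>\max\{0,\alpha-\theta_-\}$. Put $k=\lceil\mu_T/\eta\rceil$ and $\epsilon=T^{-\omega/2}$. Then $k=o(T)$, $\epsilon\sqrt k\to0$ and $k\eta\lambda_T\to0$. So for large $T$,
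$$\pi_t=\prod_{j=t+1}^{T+k-1}(1-\eta_j\lambda_j)\in[1/2,1]\qquad(T-1\le t<T+k).$$
With $W=\sum_{t=T}^{T+k-1}\pi_t\eta_t\xi_t$ and $v=1-\pi_{T-1}$, the recursion gives
$$W-v=(f_{T+k}-1)-\pi_{T-1}(f_T-1)+\sum_{t=T}^{T+k-1}\pi_t\eta_t\psi_t.$$

By (3.2), $\mathbb E|\psi_t|\lesssim\epsilon$ in this sum. For $t=T$ and $t=T+k$, the assumed rate gives $S_{\tau_t}f_t=1+O_{\mathbb P}(\epsilon)$, and hence $f_t=1+O_{\mathbb P}(\mu_T\epsilon)$. Since $\mu_T\le k\eta$,
$$W-v=O_{\mathbb P}(k\eta\epsilon)=o_{\mathbb P}(\eta\sqrt k).$$

On the other hand, $\mathbb E(W-v)^2\gtrsim k\eta^2+v^2$, and Azuma's inequality gives $\mathbb E(W-v)^4\lesssim(k\eta^2+v^2)^2$. By the Paley–Zygmund inequality, $|W-v|\gtrsim\eta\sqrt k$ with probability bounded away from zero. This is a contradiction.

(ii) Put
$$\ell=\min\big\{\max\{\tau_T,\sqrt\eta\},\ \sqrt{\eta/\lambda_T}\big\},\qquad\delta=\eta/\ell,\qquad m=\epsilon\delta.$$
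Here $\epsilon\in(0,1)$ is a small constant, and the constants below do not depend on it until it is fixed. For large $T$ we have $\eta\le\delta\le\sqrt\eta\le\ell$. In particular $\delta\to0$ and, since $\alpha<1/2$, $T\delta^2\to\infty$.

The function $F_t(u)=\lambda_tu+\chi(S_{\tau_t}u)\phi(S_{\tau_t}u)$ has the sign of $u$. With $A=2^\nu+1$ and $T\le t\le2T$, we claim that
$$|F_t(u)|\lesssim\delta\quad\text{for }|u|\le\ell/A,\qquad F_t(u)\gtrsim\delta\quad\text{for }u\ge A\ell.\tag{A.1}$$

For the first bound, note that $\lambda_t\ell\le\delta$. If $\tau_T\ge\sqrt\eta$, then $S_{\tau_t}u=0$ by (2.4). Otherwise $\ell=\delta$ and $\mu_t\ge1/2$, so $|S_{\tau_t}u|\le2\delta$.

For the second bound, if $\ell=\sqrt{\eta/\lambda_T}$, then $\lambda_tu\gtrsim\lambda_T\ell=\delta$. Otherwise $\ell\ge\tau_T$, and (2.4) gives $S_{\tau_t}u\ge\ell\ge\delta$.

Let $U_t=f_t/\ell$ and $I_t=U_{t+1}-U_t$. For $T\le t<2T$,
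$$|I_t|\le2\delta,\qquad\mathbb E_tI_t^2\gtrsim\delta^2,\qquad\mathbb E_tI_t=\frac{\eta_t}\ell\big\{m\chi(S_{\tau_t}f_t)-F_t(f_t)\big\}.$$
Fix a nondecreasing $C^3$ function $\Psi$ that vanishes on $(-\infty,-1/A]$ and equals $2+u-e^{-u}$ for $u\ge0$. Taylor's formula gives
$$\mathbb E_t\Psi(U_{t+1})-\Psi(U_t)=\Psi'(U_t)\mathbb E_tI_t+\tfrac12\Psi''(U_t)\mathbb E_tI_t^2+O(\delta^3).$$
By (A.1), there are three cases.

- If $U_t<0$, the right side is at most $C\delta^2$.
- If $0\le U_t\le A$, the first term is at most $2\epsilon\delta^2$ and the second is at most $-\delta^2/C$.
- If $U_t>A$, the first term is at most $2\epsilon\delta^2-\delta^2/C$ and the second is nonpositive.

For small $\epsilon$ and large $T$, summing and using $0\le\Psi(u)\le2+|u|$ gives
$$T\delta^2\lesssim1+\mathbb E|U_T|+\delta^2\sum_{t=T}^{2T-1}\mathbb P(f_t<0).\tag{A.2}$$

For all $t$, we have $\mathbb E_tf_{t+1}^2\le f_t^2+2m\eta_t|f_t|+4\eta_t^2$. Thus $N=\max_{t\le T}(\mathbb Ef_t^2)^{1/2}$ satisfies $N^2\lesssim mT\eta N+T\eta^2$. It follows that
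$$\mathbb E|U_T|\le N/\ell\lesssim\epsilon T\delta^2+\sqrt T\,\delta.$$
Now fix $\epsilon$ small enough. For large $T$, the first two terms on the right of (A.2) can be absorbed into the left side. So some $t\in[T,2T)$ has $\mathbb P(f_t<0)\gtrsim1$. For this $t$,
$$\mathbb E\mathcal M(f_t)=m\,\mathbb P(f_t<0)\gtrsim\delta\ge\frac{\eta}{\max\{\tau_T,\sqrt\eta\}}\gtrsim t^{-\max\{\alpha-\theta_+,\alpha/2\}}.\qquad∎$$
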